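# A step size criterion for pointwise consistency of recursive density estimators with bounded star-unimodal kernels

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common unknown probability density function (p.d.f.) $f$. ISOGAI [7] studied the estimators

$$(1.1)\qquad f_0(x)=K(x),\qquad f_n(x)=f_{n-1}(x)+a_n\{K_{h_n}(x-X_n)-f_{n-1}(x)\},$$

where $K_h(x)=h^{-p}K(x/h)$, the bandwidths $h_n>0$ tend to zero, and the step sizes satisfy

$$(1.2)\qquad 0<a_n\le1,\qquad a_n\to0,\qquad \sum_n a_n=\infty .$$

The choice $a_n=1/n$ gives the estimator of WOLVERTON and WAGNER [12] and YAMATO [13]. MOKKADEM, PELLETIER and SLAOUI [8] examined the effect of other step sizes on bias and variance.

One would like $f_n(x)$ to converge to $f(x)$ at almost every $x$, whatever $f$ may be. This is usually secured by restricting the tails of $K$. The pointwise theorem of [7], which builds on DEVROYE [6], requires compact support unless $f$ is bounded or is continuous at $x$. More generally, an integrable radially decreasing majorant is enough (see STEIN [11], Chapter III).

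On the line, every bounded unimodal p.d.f. has such a majorant. For $p\ge2$, a bounded *star-unimodal* p.d.f., that is, one which is non-increasing on each ray from the origin, need not. For these kernels the convergence of $K_h*f$ is tied to the rough maximal operator

$$\sup_{r>0}r^{-p}\int_{|y|<r}\Omega(y/|y|)\,f(x-y)\,dy .$$

Following CHRIST [4], CHRIST and RUBIO DE FRANCIA [5] proved that this operator is of weak type $(1,1)$ when $\Omega\in L\log L$. Related results are in [2] and [3]. Stein asked whether $\Omega\in L^1$ suffices. The recent paper [14] shows that it does not, and that $L(\log L)^{1/2}$ suffices in the plane.

In this paper we show that the step sizes can replace all such extra conditions on the kernel, and for $p\ge6$ and non-increasing bandwidths we determine exactly when they do. Put

$$(1.3)\qquad \gamma_j=\min\Big\{1,\ \sum_{n:\ 2^{-j-1}<h_n\le2^{-j}}a_n\Big\}\qquad\text{for each integer } j,$$

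and consider the condition

$$(\mathrm S)\qquad \sup_{J\ge1}\ \sum_{J\le j<2J}\gamma_j<\infty .$$

Under the variance condition $\sum a_n^2h_n^{-p}<\infty$ of [7], our results are as follows.

1. In every dimension, (S) implies that $f_n(x)\to f(x)$ with probability one (w.p.1) at almost every $x$, for every p.d.f. $f$ and every bounded star-unimodal p.d.f. $K$.
2. If $p\ge6$, $\{h_n\}$ is non-increasing and (S) fails, then there are a p.d.f. $f$ and a bounded, continuous, symmetric, star-unimodal p.d.f. $K$ such that $\limsup f_n(x)=\infty$ w.p.1 at almost every $x$.

When $h_n$ is a negative power of $n$ and $na_n$ is eventually non-increasing, (S) says that $a_n=O(1/(n\log n))$. The threshold is thus a sequence which appears, for another purpose, in Remark 3.1 of [7]. For $p=1$ condition (S) is not needed. We do not know whether it is necessary for $2\le p\le5$.

The first result is obtained by combining the method of [4], [5] and SEEGER [9] with the averaging over scales that the recursion performs. The second requires more than the failure of a weak type inequality. A single scale may receive almost no weight in (1.1), so the large values of $K_h*f$ must persist over prescribed, arbitrarily long ranges of $h$. We produce them by means of a critical branching process. The use of critical percolation on trees to control overlapping tubes goes back to BATEMAN and KATZ [1].

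Section 2 contains three lemmas. Consistency is proved in Section 3. Divergence is proved in Section 4, which ends with the criterion and some examples.

## 2. Preliminaries and auxiliary results

Throughout, $K$ is a bounded integrable Borel function with $\int K=1$, $h_n\to0$, and (1.2) holds. We shall use some of the following conditions.

(K) $|K|\le K^*$ for a bounded integrable Borel function $K^*$ such that $r\mapsto K^*(rx)$ is non-increasing on $(0,\infty)$ for each $x$.

(H1) $a_nh_n^{-p}\to0$.

(H2) $\sum_na_n^2h_n^{-p}<\infty$.

(H3) $h_1\ge h_2\ge\cdots$.

Lebesgue measure is written $|\cdot|$, and $C,c$ denote positive constants. Let $\beta_{mn}=\prod_{j=m+1}^n(1-a_j)$ and

$$L_n(K,g)=\sum_{m=1}^na_m\beta_{mn}\,K_{h_m}*g .$$

Then $\beta_{mn}\to0$ as $n\to\infty$ for each $m$, and

$$(2.1)\qquad E f_n=\beta_{0n}K+L_n(K,f),\qquad \sum_{m=l+1}^na_m\beta_{mn}=1-\beta_{ln}.$$

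The first lemma controls the random part of $f_n$. It does not assume that $|K|_{h_m}*f(x)$ is bounded in $m$.

**LEMMA 2.1.** *(i) Under (H1), $\operatorname{Var}f_n(x)=o\big(1+L_n(|K|,f)(x)\big)$ for every $x$.*

*(ii) Under (H2), for almost every $x$, $f_n(x)-Ef_n(x)\to0$ w.p.1 and in mean square.*

PROOF. Put $u_m=|K|_{h_m}*f$ and $\Delta_m=K_{h_m}(x-X_m)-K_{h_m}*f(x)$. Then $E\Delta_m^2\le\|K\|_\infty h_m^{-p}u_m(x)<\infty$, so that

$$\operatorname{Var}f_n(x)\le\|K\|_\infty\sum_{m=1}^n(a_mh_m^{-p})\,a_m\beta_{mn}u_m(x).$$

Under (H1), only finitely many $m$ have $a_mh_m^{-p}>\varepsilon$, and their terms tend to zero. This gives (i).

Since $\int u_m=\|K\|_1$, condition (H2) gives $\sum a_m^2E\Delta_m^2<\infty$ for almost every $x$. At such a point the variance tends to zero by dominated convergence, and $\sum a_m\Delta_m$ converges w.p.1. As $\beta_{mn}\in[0,1]$ is non-decreasing in $m$, summation by parts gives

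$$\Big|\sum_{l<m\le n}\beta_{mn}a_m\Delta_m\Big|\le\max_{l<l'\le n}\Big|\sum_{m=l'}^na_m\Delta_m\Big| .$$

The terms with $m\le l$ tend to zero as $n\to\infty$. Letting $n\to\infty$ and then $l\to\infty$ proves (ii). ∎

Fix a smooth function $\phi\ge0$, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. For a bounded function $\Omega$ on the unit sphere $\mathbb S$ and an integer $l$, let

$$A_l^\Omega g(x)=\int_{\mathbb S}\int g(x-2^lt\theta)\,\phi(t)\,\Omega(\theta)\,dt\,d\theta .$$

The next estimate is of the kind found in [4], [5] and [9]. We include a proof, which uses the angular decomposition of [9].

**LEMMA 2.2.** *Let $p\ge2$ and let $s\ge1$ be an integer. Let $b=\sum b_I$ be integrable, where the $I$ are distinct dyadic cubes of side $2^{l-s}$, $b_I$ is supported in $I$, $\int b_I=0$ and $\|b_I\|_1\le|I|$. Then*

$$\|A_l^\Omega b\|_2^2\le C\|\Omega\|_\infty^2\,2^{-2s/(p+3)}\|b\|_1 .$$

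PROOF. By scaling we take $l=0$ and $\|\Omega\|_\infty=1$. If $b$ is split according to unit dyadic cubes, the images of the parts have bounded overlap. Hence we may assume $\|b\|_1\le1$.

Put $\delta=2^{-2s/(p+3)}$, so that $\delta\ge2^{-s}$. Divide $\mathbb S$ into the Voronoi cells $V$ of a maximal $\delta$-separated set. There are $O(\delta^{1-p})$ cells. The convolution kernel of $A_0^\Omega$ is $k=\sum_Vk_V$, where

$$\hat k_V(\xi)=\int_V\hat\phi(\xi\cdot\theta)\,\Omega(\theta)\,d\theta .$$

For each $\xi\ne0$, only $O(\delta^{2-p})$ cells meet the band $\{\theta:|\xi\cdot\theta|\le\delta|\xi|\}$. We apply the Schwarz inequality to these cells and the rapid decrease of $\hat\phi$ to the others, and obtain

$$(2.2)\qquad |\hat k(\xi)|^2\le C\delta^{2-p}\sum_V|\hat k_V(\xi)|^2+C(1+\delta|\xi|)^{-p-3}.$$

Each $k_V$ is bounded by $C$ and supported in a tube of length $C$ and radius $C\delta$. Since the cubes have side at most $\delta$,

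$$\|k_V*b\|_\infty\le C\delta^{p-1},\qquad \|k_V*b\|_1\le C\delta^{p-1}\|b\|_1 .$$

Also $|\hat b(\xi)|\le C2^{-s}|\xi|\,\|b\|_1$, because each $b_I$ has mean zero. By (2.2) and Plancherel's theorem,

$$\|k*b\|_2^2\le C\big(\delta^{2-p}\delta^{1-p}\delta^{2p-2}+4^{-s}\delta^{-p-2}\big)\|b\|_1\le C\delta\|b\|_1 .\qquad∎$$

The last lemma is needed in Section 4. Let $d\ge5$, let $H\ge4$ be a power of $4$, and put

$$(2.3)\qquad N=H^d,\quad T=H^{5/2},\quad \Theta=\{1,\dots,H\}^d,\quad B=\Big[0,\frac1H\Big)^d,\quad B'=\Big[\frac1{2H},\frac1H\Big)^d .$$

We regard $B$ and $B'$ as subsets of the torus $R^d/Z^d$. A *word* is a finite sequence $v$ of elements of $\Theta$, and $|v|$ is its length.

**LEMMA 2.3.** *Suppose that the real number $\tau$ satisfies*

$$(2.4)\qquad \operatorname{dist}(l\tau,Z)\ge\frac1{8H}\qquad\text{for } l=1,\dots,H-1 .$$

*Let $U_v$, $|v|<T$, be independent and uniform on the torus. Call the empty word alive, and for $\theta\in\Theta$ call $v\theta$ alive if $v$ is alive and $U_v-\tau\theta\in B$. Then, with probability at least $cT/N$, some alive word $v$ with $|v|<T$ has $U_v\in B'$. The constant $c$ depends only on $d$.*

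PROOF. The number of alive children of an alive word has mean $N|B|=1$. By (2.4) it is at most $8^d$. Hence the number $Z_k$ of alive words of length $k$ is a critical Galton–Watson process, with $EZ_k=1$ and $EZ_k^2\le1+8^dk$.

Put $q=|B'|=2^{-d}/N$, and let $I_v$ be the indicator that $v$ is alive. The number of words with the required property is

$$Y=q\sum_{k<T}Z_k+\sum_{|v|<T}I_v\{1_{B'}(U_v)-q\}.$$

Since $I_v$ depends only on the variables attached to shorter words, the terms of the second sum are centered and orthogonal. Thus $EY=qT$. As $T^2\le N$, we also have

$$EY^2\le2q^2T^2(1+8^dT)+2qT\le CqT .$$

Therefore $P(Y>0)\ge(EY)^2/EY^2\ge cT/N$. ∎

## 3. Weak or strong consistency almost everywhere

In this section we prove that (S) is sufficient. The proof yields a more general balance between the step sizes and the tail of the kernel. For $k\ge1$ put

$$\omega_k=\sup_{J\ge k}\ \sum_{J\le j<J+k}\gamma_j,\qquad \mu_k=\int_{2^{k-1}\le|x|<2^k}K^*(x)\,dx .$$

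Condition (S) holds exactly when $\{\omega_k\}$ is bounded.

**THEOREM 3.1.** *Let $K$ satisfy (K). If $p\ge2$, assume (S) or, more generally,*

$$(3.1)\qquad \sum_k\omega_k\mu_k<\infty .$$

*Then for every p.d.f. $f$ the following hold at almost every $x$.*

*(i) $Ef_n(x)\to f(x)$.*

*(ii) Under (H1), $E[(f_n(x)-f(x))^2]\to0$.*

*(iii) Under (H2), $f_n(x)\to f(x)$ w.p.1 and in mean square.*

PROOF. For integrable $g\ge0$ let $\mathcal Mg=\sup_nL_n(K^*,g)$. We shall show that for every ball $D$ of radius one,

$$(3.2)\qquad |\{x\in D:\mathcal Mg(x)>\lambda\}|\le C\|g\|_1/\lambda\qquad\text{for all }\lambda>0 .$$

This implies the theorem. Indeed, if $\psi$ is continuous with compact support, then $L_n(K,\psi)\to\psi$ by (2.1) and the Toeplitz lemma. Hence

$$\limsup_n|Ef_n-f|\le\mathcal M|f-\psi|+|f-\psi| .$$

Since $\|f-\psi\|_1$ can be made arbitrarily small, (3.2) gives (i). It also shows that $\mathcal Mf<\infty$ almost everywhere, so (ii) and (iii) follow from Lemma 2.1.

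Let $M$ be the Hardy–Littlewood maximal operator. If $p=1$, then $K^*(x)+K^*(-x)$ is an integrable radially decreasing majorant of $K^*$. Thus $\mathcal Mg\le CMg$, and (3.2) follows.

Now let $p\ge2$. Put $\Omega_k(\theta)=2^{kp}K^*(2^k\theta)$ and $A_l^k=A_l^{\Omega_k}$. By (K),

$$(3.3)\qquad \|\Omega_k\|_1\le C\mu_k,\qquad \|\Omega_k\|_\infty\le C2^{kp}.$$

We have $K^*(r\theta)\le K^*(2^k\theta)$ for $2^k\le r<2^{k+1}$. Using polar coordinates we get

$$K_h^**g\le CMg+C\sum_{k\ge1}A^k_{k-j}g\qquad\text{for }2^{-j-1}<h\le2^{-j}.$$

Let $w_{nj}$ be the sum of $a_m\beta_{mn}$ over those $m\le n$ for which $2^{-j-1}<h_m\le2^{-j}$. Then $w_{nj}\le\gamma_j$ and $\sum_jw_{nj}\le1$. Separating the terms with $j<k$, we obtain

$$(3.4)\qquad \mathcal Mg\le CMg+C\sum_{k,l\ge1}A_l^kg+C\mathcal M'g,\qquad \mathcal M'g=\sup_n\sum_{k\ge1}\sum_{j\ge k}w_{nj}A^k_{k-j}g .$$

A line meets $D$ in a set of length at most $2$. Hence

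$$\int_DA_l^kg\le C2^{-l}\mu_k\|g\|_1 ,$$

and the first two terms on the right of (3.4) obey the bound in (3.2). By homogeneity it remains to prove

$$(3.5)\qquad |\{\mathcal M'g>C\}|\le C\|g\|_1 .$$

Take the Calderón–Zygmund decomposition $g=g_0+\sum_ib_i$ at height one. Here $0\le g_0\le2^p$, and $b_i$ is the sum of the mean-zero parts $b_I$ over the selected dyadic cubes of side $2^i$. Moreover

$$\|b_I\|_1\le2^{p+1}|I|,\qquad \sum_I|I|\le\|g\|_1,\qquad \sum_i\|b_i\|_1\le2\|g\|_1 .$$

The contribution of $g_0$ to $\mathcal M'g$ is at most $C\sum\mu_k$. Outside the ninefold dilates of the cubes, whose union has measure at most $9^p\|g\|_1$, we have $A_l^kb_i=0$ for $l\le i$. Put $p'=(p+1)(p+3)$. Almost everywhere outside this union,

$$\mathcal M'g\le C+S_1+S_2,$$

where

$$S_1=\sum_{k\ge1}\sum_{j\ge k}\gamma_j\sum_{1\le s\le p'k}|A^k_{k-j}b_{k-j-s}|,\qquad S_2=\sum_{k\ge1}\sum_{s>p'k}\Big(\sum_l|A_l^kb_{l-s}|^2\Big)^{1/2}.$$

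For fixed $k$ and $i$, the function $b_i$ occurs in $S_1$ for at most $p'k$ consecutive values of $j$, all of them at least $k$. The corresponding $\gamma_j$ sum to at most $p'\omega_k$. Thus, by (3.3) and (3.1),

$$\|S_1\|_1\le C\sum_k\omega_k\mu_k\sum_i\|b_i\|_1\le C\|g\|_1 .$$

By Lemma 2.2 and (3.3),

$$\|S_2\|_2\le C\sum_k2^{kp}\sum_{s>p'k}2^{-s/(p+3)}\|g\|_1^{1/2}\le C\|g\|_1^{1/2}.$$

Chebyshev's inequality now yields (3.5). ∎

**REMARK 3.1.** We always have $\omega_k\le k$. Hence (3.1) holds for all step sizes when $\int K^*(x)\log(2+|x|)\,dx<\infty$. This case corresponds to the $L\log L$ results of [5] and [2]. Under (S), no moment of $K^*$ is required.

## 4. Divergence almost everywhere

In this section $p\ge6$, and we prove that (S) is necessary.

**THEOREM 4.1.** *Let $p\ge6$. Suppose that (H3) holds and (S) fails. Then there are a p.d.f. $f$ and a bounded, continuous, symmetric, star-unimodal p.d.f. $K$ such that*

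$$\limsup_nEf_n(x)=\infty\qquad\text{for almost every }x\in R^p .$$

*If (H1) or (H2) also holds, then for almost every $x$ the sequence $f_n(x)$ is not bounded in probability, and $\limsup_nf_n(x)=\infty$ w.p.1.*

The proof rests on the following construction. Put $d=p-1$, write points of $R^p$ as $x=(t,u)\in R\times R^d$, and recall the notation (2.3). The *mean* of a periodic function, and the *density* of a periodic set, refer to a period cube.

**PROPOSITION 4.1.** *For each $H$ there is $G=G(H,p)\ge2$ with the following property. Put $R^+_{T+1}=1$, and let numbers be given with*

$$GR^+_{k+1}\le R_k^-\le R_k^+\qquad(1\le k\le T).$$

*Then there exist*

*(a) a probability measure $\nu$ on $[0,1]^d$ which is an average of uniform distributions on finitely many cubes of side $\eta\ge(R_1^+)^{-2T-2}$, and*

*(b) a bounded Borel function $g\ge0$ of mean at most $2$, having a common integer period $\Pi\le(R_1^+)^2$ in all coordinates,*

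*such that the following set $\mathcal E$ has density at least $cT/N$, where $c$ depends only on $p$. A point $(t,u)$ belongs to $\mathcal E$ if, for some $i\le T$,*

$$(4.1)\qquad \frac1R\int_{R/2}^R\int g(t-s,\,u-sw)\,\nu(dw)\,ds\ge\frac N{8H^2}\qquad\text{for all }R\in[R_i^-,R_i^+].$$

The function $g$ will live on thin layers at integer values of $t$. Lines leaving a layer come together again periodically. On the $i$th range of distances, the foci belonging to the $i$th digit of $u$ sweep through all values of $t$ modulo one. At shorter distances they stay near the integers. For a typical $t$, therefore, a large value on one range does not persist on the later ranges, and each range gives a new chance of a large value.

PROOF. *Parameters.* Choose a negative power $\varepsilon\le1/H$ of $2$ such that $(1+6\varepsilon H)^{dT}\le2$. Let $F_{\tau,\Lambda}$ be the empirical distribution function of the fractional parts of $\tau,2\tau,\dots,\Lambda\tau$. By Weyl's equidistribution theorem we can fix $\Lambda=\Lambda(\varepsilon)$ so that

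$$(4.2)\qquad \sup_{0\le y\le1}|F_{\tau,\Lambda}(y)-y|\le\varepsilon$$

for all $\tau\in[0,1)$ outside a set of measure at most $1/8$.

Choose powers of $2$ satisfying

$$\frac{R_k^-}{32}<P_k\le\frac{R_k^-}{16},\qquad 8TR_k^+\le P_k'<16TR_k^+,\qquad \frac{(R_1^+)^2}2<Q\le(R_1^+)^2 .$$

Put $\eta=Q^{-T-1}$ and $\Pi=NP_1'$. If $G$ is large enough in terms of $H$ and $p$, then $\Pi\le(R_1^+)^2$ and, for $1\le k\le T$,

$$(4.3)\qquad 2H^2NP'_{k+1}\ \text{divides}\ P_k,\qquad P_k\ \text{divides both}\ P_k'\ \text{and}\ Q,$$

$$(4.4)\qquad \frac{HR^+_{k+1}}{P_k}\le\varepsilon,\qquad \frac{1+R_1^+(2\Lambda+4H+1)}Q\le\varepsilon .$$

*The function.* Number the $N$ points of $H^{-1}\Theta$ from $0$ to $N-1$. For an integer $z$, let $y_k(z)$ be the point with number $\lfloor z/P_k'\rfloor$ modulo $N$. Let $B^+$ be the image of $[-3\varepsilon,1/H+3\varepsilon)^d$ in the torus, and define

$$g(t,u)=\frac1\eta\sum_{z\in Z}1_{[z,z+\eta)}(t)\prod_{k=1}^TN\,1_{B^+}\big(Q^ku-y_k(z)\big).$$

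This function has period $\Pi$ in $t$ and period $1$ in each coordinate of $u$. Each set $B^++y_k(z)$ is a union of cubes of the grid of side $1/Q$. Hence, for fixed $z$, the factors depend on different digits of $u$ in base $Q$. The mean of $g$ is therefore $(N|B^+|)^T\le2$.

*The directions.* For words $v$ with $|v|<T$, let $\zeta_v$ be independent and uniform on $\{1,\dots,\Lambda\}^d$. Define $w_\emptyset=0$ and

$$w_{v\theta}=w_v+Q^{-k}\big\{\zeta_v+(1+P_k^{-1})\theta\big\}\qquad(|v|=k-1,\ \theta\in\Theta).$$

By (4.3), $Q^kw_v\in Z^d$ when $|v|=k-1$. Let $\nu$ be the average, over all words $v$ of length $T$, of the uniform distributions on $w_v+[0,\eta]^d$. By (4.4) these cubes lie in $[0,1]^d$. We shall show that some realization of the $\zeta_v$ has the required property.

*The branching process.* Call $t$ *good* if its fractional part $\tau$ satisfies (2.4) and (4.2), and if, for every $k\le T$, the remainder of $t$ modulo $P_k'$ is at least $R_k^+$. These three requirements fail on sets of density at most $1/4$, $1/8$ and $1/8$. So the good values of $t$ have density at least $1/2$.

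Fix $(t,u)$ with $t$ good. By (4.2) and the quantile coupling in each coordinate, we can construct independent pairs $(\zeta_v,W_v)$ in which $W_v$ is uniform on the torus and is within $\varepsilon$ of $\tau\zeta_v$. Here and below, distances on the torus are in the maximum norm. Put

$$U_v=Q^k(u-\tau w_v)-W_v-y_k(\lfloor t\rfloor)\qquad(|v|=k-1).$$

The vector $w_v$ depends only on the pairs attached to shorter words. Conditioning successively on the length shows that the $U_v$ are independent and uniform on the torus.

By Lemma 2.3, with probability at least $cT/N$ there is an alive word $v$ with $|v|<T$ and $U_v\in B'$. We claim that (4.1) then holds with $i=|v|+1$. Granting this, Fubini's theorem shows that the expected density of $\mathcal E$ is at least $cT/(2N)$, and the proposition follows.

*Proof of the claim.* Let $R\in[R_i^-,R_i^+]$. Take any word $\theta_1\cdots\theta_T$ that begins with $v$, write $v_k=\theta_1\cdots\theta_k$, and let $w\in w_{v_T}+[0,\eta]^d$. Consider the integers $z$ for which

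$$s_z=t-z\in[R/2+1,\,R].$$

If $s\in(s_z-\eta,s_z]$, then $s\in[R/2,R]$ and $t-s\in[z,z+\eta)$. By (4.4), the vectors $Q^ksw$ and $Q^ks_zw_{v_k}$ differ by at most $\varepsilon$ in each coordinate. Furthermore $s_z\equiv\tau$ modulo one, and $Q^kw_{v_{k-1}}+\zeta_{v_{k-1}}+\theta_k$ is an integer vector. It follows that $Q^k(u-sw)-y_k(z)$ is within $2\varepsilon$, on the torus, of

$$V_k(z)=U_{v_{k-1}}-\Big(\tau+\frac{s_z}{P_k}\Big)\theta_k+y_k(\lfloor t\rfloor)-y_k(z).$$

Thus the $k$th factor in $g(t-s,u-sw)$ equals $N$ whenever $V_k(z)$ is within $\varepsilon$ of a point of $B$. Since $t$ is good, $y_k(z)=y_k(\lfloor t\rfloor)$ for $k\le i$. We distinguish three cases.

(1) Let $k<i$. Since $v$ is alive, $U_{v_{k-1}}-\tau\theta_k\in B$. By (4.4), each coordinate of $s_z\theta_k/P_k$ lies in $[0,\varepsilon]$. So the $k$th factor equals $N$.

(2) Let $k=i$. Since $U_v\in B'$, we have $V_i(z)\in B$ for every choice of $\theta_i$, provided that

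$$(4.5)\qquad \tau+\frac{s_z}{P_i}\in\Big[0,\frac1{2H^2}\Big]+Z .$$

(3) For $k>i$, define $V_k(z)$ for all integers $z$ by the same formula, and put

$$\Phi_k(z)=\prod_{l=k}^TN1_B(V_l(z)),\qquad \Phi_{T+1}=1 .$$

By (4.3), $\Phi_k$ has period $NP_k'$. Replace $z$ by $z+lP_k'$ for $l=0,\dots,N-1$. This leaves $\Phi_{k+1}(z)$ unchanged, and also $s_z\theta_k/P_k$ modulo $Z^d$, while $y_k$ runs through $H^{-1}\Theta$. The corresponding translates of $B$ partition the torus. Therefore

$$\frac1N\sum_{l=0}^{N-1}\Phi_k(z+lP_k')=\Phi_{k+1}(z).$$

By downward induction, $\Phi_{i+1}$ has average one over any $NP'_{i+1}$ consecutive integers.

Condition (4.5) confines $s_z$ to intervals of length $P_i/(2H^2)$ which recur with period $P_i$. As $R\ge16P_i$, at least $R/(4P_i)$ of these intervals lie in $[R/2+1,R]$. Each contains $P_i/(2H^2)$ consecutive values of $s_z$, and by (4.3) this number is a multiple of $NP'_{i+1}$. Combining the three cases, we obtain

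$$\int_{R/2}^Rg(t-s,u-sw)\,ds\ge N^i\cdot\frac R{4P_i}\cdot\frac{P_i}{2H^2}=\frac{N^iR}{8H^2}.$$

The words that begin with $v$ carry total weight $N^{1-i}$ in $\nu$. This proves (4.1). ∎

PROOF OF THEOREM 4.1. *Choice of the bandwidths.* Fix $H$, let $G$ be as in Proposition 4.1, and put $\Gamma=\lceil\log_2G\rceil$. Since (S) fails, the sum of $\gamma_j$ over $[J_0,2J_0)$ can be made as large as we please, and then $J_0$ is large too. Cover this interval by at most $8T+16$ integer intervals of length $\ell=\lfloor J_0/(4T+8)\rfloor$. One of them, $[J,J+\ell)$, satisfies

$$(4.6)\qquad \sum_{J\le j<J+\ell}\gamma_j\ge T(\Gamma+2),\qquad p^{3/2}(G2^\ell)^{2T+4}\,2^{-J}\le1 .$$

The second inequality holds for large $J_0$ because $J\ge J_0$ and $(2T+4)\ell\le J/2$.

Starting from $J$, take the shortest run of indices on which the $\gamma_j$ sum to at least one, skip the next $\Gamma$ indices, and repeat. Since $\gamma_j\le1$, we obtain $T$ runs inside $[J,J+\ell)$. Let $\mathcal N_i$ be the set of $n$ such that $2^{-j-1}<h_n\le2^{-j}$ for some $j$ in the $i$th run. By (H3), $\mathcal N_i$ consists of consecutive integers, and its step sizes sum to at least one. With $n_i=\max\mathcal N_i$, (2.1) gives

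$$(4.7)\qquad \sum_{m\in\mathcal N_i}a_m\beta_{mn_i}\ge1-e^{-1}>\frac12 .$$

Let $h_i^-$ and $h_i^+$ be the least and greatest bandwidths with index in $\mathcal N_i$. Then $h_i^-\ge Gh^+_{i+1}$ for $i<T$. We apply Proposition 4.1 with

$$R_i^\pm=Gh_i^\pm/h_T^-,$$

noting that $R_1^+\le G2^\ell$.

*A kernel for fixed $H$.* Put $\rho=p/\eta$. Let $K^0$ be the density of $s(1,w)$, where $w$ has law $\nu$ and $s$ independently has density $ps^d/\rho^p$ on $[0,\rho]$. Then $K^0$ is an average of uniform densities on finitely many convex pyramids with apex at the origin. Each pyramid has volume $\rho^p\eta^d/p\ge1$.

Put

$$\kappa=\frac{\rho h_T^-}G,\qquad g^0(x)=\frac{2^{p+3}H^2}N\,g(x/\kappa).$$

By (4.6), the period $\kappa\Pi$ of $g^0$ is at most one, and $K^0_{h_m}$ is supported in the unit ball for every $m\in\bigcup\mathcal N_i$. For $m\in\mathcal N_i$, the number $R=\rho h_m/\kappa$ lies in $[R_i^-,R_i^+]$, and

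$$K^0_{h_m}*g^0(\kappa t,\kappa u)=\frac{2^{p+3}H^2}N\cdot\frac p{R^p}\int_0^Rs^d\int g(t-s,u-sw)\,\nu(dw)\,ds .$$

If (4.1) holds, the right side is at least $2$. By (4.7), every $x\in\kappa\mathcal E$ therefore satisfies

$$(4.8)\qquad \max_{i\le T}\sum_{m\in\mathcal N_i}a_m\beta_{mn_i}\,K^0_{h_m}*g^0(x)\ge1 .$$

Let $\alpha$ be the density of $\mathcal E$. Since $\alpha\ge cH^{5/2}/N$, the mean of $g^0$ is at most $C\alpha H^{-1/2}$, where $C$ depends only on $p$.

*Superposition.* For $r=1,2,\dots$, carry out the above with $H=64^r$. We use random translations, as in STEIN [10]. Translate $g^0$ and $\kappa\mathcal E$ by $\lceil r/\alpha\rceil$ independent uniform points of a period cube. The set left uncovered by the translates of $\kappa\mathcal E$ has expected density at most $e^{-r}$. Fix translations for which its density is at most $e^{-r}$. Let $\mathcal E_r$ be the union of the translated sets, and let $g_r$ be the sum of the translated functions. Then $g_r$ has mean at most $Cr8^{-r}$, and (4.8) holds on $\mathcal E_r$ with $g_r$ in place of $g^0$.

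In the corresponding $K^0$, replace the indicator of each pyramid $\mathcal P$ by $\max\{0,1-\operatorname{dist}(x,\mathcal P)/\delta\}$. The distance to a convex set containing the origin is non-decreasing on rays. For small $\delta$ we thus obtain a continuous function $K^{(r)}$, non-increasing on rays, with

$$K^0\le K^{(r)}\le1,\qquad \int K^{(r)}\le2 .$$

Define

$$K(x)=c_1\sum_{r\ge1}2^{-r}\{K^{(r)}(x)+K^{(r)}(-x)\},\qquad f=c_2\sum_{r\ge1}r2^r\,g_r\,1_{[-r-1,r+1]^p}.$$

The first series converges uniformly and in $L^1$. Since the periods are at most one, the integral of the second series is at most $C\sum r^{p+2}4^{-r}$. Choose $c_1,c_2>0$ so that $K$ and $f$ are p.d.f.'s. Then $K$ has all the stated properties.

If $x\in\mathcal E_r\cap[-r,r]^p$, then (4.8) and the bound on the supports give $\sup_nEf_n(x)\ge c_1c_2r$. Moreover

$$|[-r,r]^p\setminus\mathcal E_r|\le Cr^pe^{-r}.$$

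By the Borel–Cantelli lemma, $\sup_nEf_n(x)=\infty$ for almost every $x$. Each $Ef_n(x)$ is finite, so the first assertion follows.

Finally, assume (H1) or (H2). For almost every $x$, Lemma 2.1 shows that $f_n(x)/Ef_n(x)\to1$ in probability along a subsequence on which $Ef_n(x)\to\infty$. A further subsequence converges w.p.1. This proves the remaining assertions. ∎

Theorems 3.1 and 4.1 together give the criterion.

**COROLLARY 4.1.** *Let $p\ge6$, and assume (H2) and (H3). The following are equivalent.*

*(i) Condition (S) holds.*

*(ii) For every $K$ satisfying (K) and every p.d.f. $f$, $f_n(x)\to f(x)$ w.p.1 at almost every $x$.*

*(iii) For every bounded, continuous, symmetric, star-unimodal p.d.f. $K$ and every p.d.f. $f$, the sequence $f_n(x)$ is bounded in probability for all $x$ in some set of positive measure.*

*If (H1) replaces (H2), the same holds with convergence in mean square in (ii).*

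**EXAMPLE 4.1.** Let $h_n=n^{-r/p}$ with $0<r\le1$, and let $na_n$ be eventually non-increasing. Then (S) holds if and only if

$$a_n=O\Big(\frac1{n\log n}\Big).$$

Indeed, the sums in (1.3) are bounded in this case. So (S) says that the sum of $a_m$ over $x_J\le m<x_J^2$ is bounded in $J$, where $x_J=2^{Jp/r}$. The displayed condition clearly implies this. Conversely, for large $n$ choose $J$ with $x_J^2\le n<x_{J+1}^2$. The sum is then at least $c\,na_n\log n$.

Two of the sequences in Remark 3.1 of [7], both with $h_n^p=1/n$, lie on opposite sides of this threshold. With $a_n=1/(n\log n)$ for $n\ge2$, the estimator is strongly consistent almost everywhere, in every dimension, for every p.d.f. $f$ and every kernel satisfying (K). With $a_n=1/(n\sqrt{\log n})$ and $p\ge6$, it diverges almost everywhere for some such $K$ and $f$. The same divergence occurs for Yamato's choice $a_n=1/n$ when $0<r<1$ and $p\ge6$.

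**EXAMPLE 4.2.** Condition (S) can also be met with $a_n=1/n$, provided that the bandwidth changes rarely. Let

$$h_n=2^{-2^k}\qquad\text{for } 4^{p2^k}\le n<4^{p2^{k+1}},\quad k\ge0,$$

and let $h_n=1/2$ for $n<4^p$. Then $h_n^{-p}\le n^{1/2}$ for large $n$, so (H1)–(H3) hold. Each interval $[J,2J)$ contains only one $j$ with $\gamma_j\ne0$. Thus Theorem 3.1 applies to every kernel satisfying (K).
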